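# Asymptotically Optimal Block Coordinate Gradient Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block coordinate gradient coding protects different coordinates of a gradient against different numbers of stragglers. For $N$ workers with shifted-exponential cycle times, Wang, Cui, Li, Zou and Xiong gave two closed-form designs whose expected runtimes are within factors $O(\log^2N)$ and $O(\log N)$ of the optimum of their scheme. We show that both factors are $1+\Theta(1/\log N)$. We then go below that optimum. With fractional repetition codes decoded group by group, a new closed-form partition reduces the factor to $(1+o(1))/\log\log N$. This is best possible, including the constant, among all exact schemes in which a worker's choice of computations does not depend on the progress of other workers. More generally, for every cycle-time distribution with a positive lower bound and a finite mean, we give an explicit formula that determines the minimum expected runtime over these schemes within a factor $2+o(1)$. The formula is asymptotically exact when the survival function is log-concave or decays at most exponentially. In our schemes, each worker sends one symbol per coordinate and stores $O(\log^2N)$ of the $N$ data subsets.

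## I. Introduction

In distributed gradient descent, a master divides the computation of each gradient among $N$ workers, and slow workers, or *stragglers*, delay the iteration. Gradient coding [3] reduces this delay through redundant computation. A full straggler returns nothing, whereas a partial straggler completes an initial part of its work. With partial stragglers, the runtime depends on how much redundancy each computation receives and on when it is performed.

Several approaches address this problem. Ferdinand and Draper [4] use layers of different redundancy for linear computations. For general gradients, Wang *et al.* [1] divide the coordinates into blocks and decode the block of redundancy $s$ once $N-s$ workers have returned it. We call this rule *threshold decoding*. Under a shifted-exponential distribution, their two closed-form partitions are within factors $O(\log^2N)$ and $O(\log N)$ of the best partition [1, Theorem 4]. The extended version [2] also reports sub-linear gaps. Another line of work uses the fact that fractional repetition codes can usually be decoded well before their worst-case threshold [5]–[8]. In particular, S. Wang, Liu and Shroff [6] find the asymptotically smallest load for exact recovery with high probability under random full stragglers. Finally, [9] and [10] design the order in which workers process their data. Amiri and Gündüz [9] pose the problem of minimizing the expected completion time over all orders, and bound the minimum from below by a scheduler that knows the delays in advance.

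These results leave two questions open: how large the gaps in [1] really are, and whether the optimum of [1] is close to the best runtime the system permits.

This paper answers both. First, we combine diverse redundancies with group decoding of fractional repetition codes. Then, we prove a lower bound that allows any data placement, code and amount of communication, and even lets each worker know its own speed. Next, we construct two solutions that approach this bound. For a broad class of distributions, the minimum expected runtime is asymptotic to
$$
W\,\frac{\log N}{\int_0^{\log N}ds/Q(s)},
$$
where $W$ is the number of CPU cycles per worker without redundancy, and $Q(s)$ is the cycle time exceeded with probability $e^{-s}$. Finally, we compare with threshold decoding. In the shifted-exponential case, both gaps in [1] are $1+\Theta(1/\log N)$, while our solutions are faster than the optimum of [1] by a factor asymptotic to $\log\log N$. For Pareto distributions, the gain is polynomial in $N$.

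## II. System Setting

We use the system of [1]. There are $M$ samples, $L$ model parameters and $N$ workers, indexed by $[N]\triangleq\{1,\dots,N\}$. The data set is divided into subsets $\mathcal D_1,\dots,\mathcal D_N$ of size $M/N$. The master needs the exact gradient $\sum_{\mathbf y}\nabla_{\boldsymbol\theta}f(\mathbf y;\boldsymbol\theta)$ for a general differentiable loss $f$.

A *task* is the evaluation of one partial derivative at one sample. There are $ML$ tasks, and each takes $b$ CPU cycles. Put $W\triangleq MbL/N$. The cycle times $T_1,\dots,T_N$ of the workers are independent copies of a random variable $T$. The master knows their distribution but not their values. As in [1], communication, encoding and decoding take no time.

We assume throughout that
$$
T\ge t_0>0,\qquad \mathbb E[T]<\infty. \tag{1}
$$
The distribution is fixed and $N\to\infty$. All asymptotic estimates are uniform in $M$, $L$ and $b$, but may depend on the distribution. Logarithms are natural, $\ell\triangleq\log N$, and $H_n$ is the $n$-th harmonic number.

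For $s>0$, define
$$
Q(s)\triangleq\inf\{x:\Pr[T>x]\le e^{-s}\},\qquad v(s)\triangleq\frac1{Q(s)},\qquad V(s)\triangleq\int_0^sv(z)\,dz.
$$
The function $v$ is nonincreasing and $0<v\le1/t_0$. Moreover, $\Pr[T>Q(s)]\le e^{-s}$, and $Q(\xi)$ has the law of $T$ when $\xi$ is a standard exponential variable. Our results are expressed through
$$
\tau^\circ\triangleq\frac{W\ell}{V(\ell)}\ \ge\ Wt_0. \tag{2}
$$
For the shifted-exponential distribution, $\Pr[T>x]=e^{-\mu(x-t_0)}$ for $x\ge t_0$, and
$$
Q(s)=t_0+\frac s\mu,\qquad V(\ell)=\mu\log\Big(1+\frac{\ell}{\mu t_0}\Big). \tag{3}
$$

## III. Coordinate Gradient Coding with Group Decoding

For each positive integer $d\le\sqrt N$, fix a partition $\mathcal P_d$ of $[N]$ into $\lfloor N/d\rfloor$ intervals, called *groups*, each of size $d$ or $d+1$. It exists because the remainder of $N$ modulo $d$ is less than $d\le\lfloor N/d\rfloor$. A design consists of a parameter $d_j$ for each coordinate $j\in[L]$ and an order of the coordinates for each worker.

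**Sample Allocation Phase:** Worker $n$ receives $\mathcal D_i$ if $i$ and $n$ share a group in some $\mathcal P_{d_j}$. It therefore stores at most $2\max_jd_j+1$ subsets.

**Collaborative Training Phase:** Worker $n$ goes through the coordinates in its order. For coordinate $j$, it sends
$$
\sum_{i\in I}\sum_{\mathbf y\in\mathcal D_i}\frac{\partial f(\mathbf y;\boldsymbol\theta)}{\partial\theta_j},
$$
where $I$ is its group in $\mathcal P_{d_j}$. This costs at most $(d_j+1)Mb/N$ cycles. The master recovers coordinate $j$ by adding the first reply from each group.

For a single coordinate, this is the fractional repetition code of [3], with nearly equal groups. Its waiting time is governed by
$$
Z_d\triangleq\max_{I\in\mathcal P_d}\ \min_{n\in I}T_n.
$$

**Lemma 1 (Slowest Group).** For all $s>0$,
$$
\mathbb E\big[(Z_d-Q(s))^+\big]\le Ne^{-(d-1)s}\,\mathbb E[T].
$$

*Proof.* For $x\ge Q(s)$, a union bound gives
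$$
\Pr[Z_d>x]\le N\Pr[T>x]^d\le Ne^{-(d-1)s}\Pr[T>x].
$$
Integrate over $x\ge Q(s)$. ∎

## IV. Optimization over All Open-Loop Schemes

We first recall the benchmark of [1]. Let $T_{(1)}\le\dots\le T_{(N)}$ be the ordered cycle times, and let $x_n$ be the number of coordinates protected against $n$ stragglers.

**Problem 1 (Threshold Decoding [1, Problem 3]).**
$$
\tau_{\rm th}\triangleq\min_{\mathbf x\ge0,\ \sum_nx_n=L}\mathbb E[\hat\tau(\mathbf x,\mathbf T)],\qquad
\hat\tau(\mathbf x,\mathbf T)\triangleq\frac{Mb}N\max_{0\le n<N}T_{(N-n)}\sum_{i=0}^n(i+1)x_i.
$$

Here $\mathbf x$ is real. Thus $\tau_{\rm th}$, which is the denominator in [1, Theorem 4], is a lower bound for every integer partition.

We now enlarge the feasible set. A scheme is *open-loop* if the sequence of tasks executed by worker $n$ is determined by $T_n$, a private random seed and a seed common to all workers. The seeds and cycle times are mutually independent. Storage, messages and decoding are unrestricted. Since $f$ is general, the gradient is undetermined as long as some task has been executed by no worker. This is the only property of the decoder that we use.

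The scheme of [1] and those of Section III are open-loop. So are the fixed schedules of [9] and [10] when used for exact recovery, since the feedback in [10] does not change the order of computation.

**Problem 2 (Minimum Runtime of Open-Loop Schemes).** With $\tau$ denoting the time at which the master obtains the exact gradient, find
$$
\tau^*\triangleq\inf_{\text{open-loop schemes}}\mathbb E[\tau].
$$

**Theorem 1 (Lower Bound for Problem 2).** Let $t\triangleq(\ell-5\log\ell-1)/V(\ell)$. Uniformly over all open-loop schemes, $\Pr[\tau\le Wt]=O(1/\ell)$. Consequently,
$$
\tau^*\ge\Big(1-O\Big(\frac{\log\ell}{\ell}\Big)\Big)\tau^\circ.
$$

*Proof.* Take $N$ large and condition on the common seed. Let $\nu$ be the uniform probability measure on the tasks. Let $A_n$ be the set of tasks that worker $n$ completes by time $Wt$. These sets are independent, and
$$
\nu(A_n)\le\frac{t}{NT_n}\le\frac t{Nt_0}. \tag{4}
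$$
A task is *missed* if it lies in no $A_n$. Write
$$
q_n(u)\triangleq\Pr[u\in A_n],\qquad P(u)\triangleq\prod_n(1-q_n(u)).
$$

First, we find many tasks $u$ for which $P(u)$ is not too small. Represent $T_n$ as $Q(\xi_n)$, with independent standard exponential variables $\xi_n$. Put
$$
\phi_{n,u}(s)\triangleq\Pr[u\in A_n\mid\xi_n=s],\qquad \rho_n(u)\triangleq\int_0^\ell\phi_{n,u}(s)\,ds,\qquad\rho(u)\triangleq\sum_n\rho_n(u).
$$
By (4), the $\nu$-average of $\phi_{n,u}(s)$ is at most $tv(s)/N$. Hence the $\nu$-average of $\rho$ is at most $tV(\ell)=\ell-5\log\ell-1$. By Markov's inequality, the set $G\triangleq\{u:\rho(u)\le\ell-5\log\ell\}$ satisfies $\nu(G)\ge1/\ell$.

Since $0\le\phi_{n,u}\le1$ and $e^{-s}$ is decreasing,
$$
1-q_n(u)\ge\int_0^\ell(1-\phi_{n,u}(s))e^{-s}\,ds\ge\int_{\rho_n(u)}^\ell e^{-s}\,ds=e^{-\rho_n(u)}(1-z_n),
$$
where $z_n\triangleq e^{\rho_n(u)}/N$. Let $u\in G$. Then $z_n\le\ell^{-5}\le1/2$. Also, $e^x-1$ is superadditive on $[0,\infty)$, so $\sum_nz_n\le(N-1+e^{\rho(u)})/N\le2$. Using $1-z\ge e^{-2z}$ on $[0,1/2]$, we obtain
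$$
P(u)\ge e^{-\rho(u)-4}\ge p\triangleq\frac{\ell^5}{e^4N},\qquad u\in G. \tag{5}
$$

Next, we bound the dependence between tasks. Let $P(u,u')$ be the probability that $u$ and $u'$ are both missed, where $u=u'$ is allowed. Define
$$
\Gamma(u,u')\triangleq\sum_n\big(\Pr[u,u'\in A_n]+q_n(u)q_n(u')\big).
$$
By (4),
$$
\iint\Gamma\,d\nu\,d\nu=\sum_n\Big(\mathbb E[\nu(A_n)^2]+\big(\mathbb E[\nu(A_n)]\big)^2\Big)\le\frac{2t^2}{Nt_0^2}. \tag{6}
$$
We claim that
$$
\frac{P(u,u')}{P(u)P(u')}\le1+\frac{8\,\Gamma(u,u')}p,\qquad u,u'\in G. \tag{7}
$$
If $\Gamma(u,u')>1/4$, this holds because the left side is at most $1/P(u')\le1/p$.

Suppose that $\Gamma(u,u')\le1/4$. Fix $n$ and write $q=q_n(u)$, $q'=q_n(u')$ and $c=\Pr[u,u'\in A_n]$. Worker $n$ contributes the factor
$$
\frac{\Pr[u\notin A_n,\ u'\notin A_n]}{(1-q)(1-q')}=1+\frac{c-qq'}{(1-q)(1-q')}
$$
to the left side of (7). Since $qq'\le1/4$, we may assume by symmetry that $q'\le1/2$. If $q\le1/2$, the factor is at most $1+4c$. If $q>1/2$, it is at most $1/(1-q')\le1+2q'\le1+4qq'$. The product over $n$ is therefore at most $e^{4\Gamma}\le1+8\Gamma$. As $p\le1$, this proves (7).

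Finally, let
$$
X\triangleq\int_G\frac{\mathbf 1\{u\text{ is missed}\}}{P(u)}\,d\nu(u).
$$
Then $\mathbb E[X]=\nu(G)\ge1/\ell$, and (5)–(7) give $\operatorname{Var}X\le16e^4t^2/(t_0^2\ell^5)$. Since $t\le\ell/V(1)$, Chebyshev's inequality yields
$$
\Pr[\tau\le Wt]\le\Pr[X=0]\le\ell^2\operatorname{Var}X=O(1/\ell).
$$
This bound does not depend on the common seed. The second assertion follows from $\mathbb E[\tau]\ge Wt\Pr[\tau>Wt]$. ∎

Counting unprocessed data by a second-moment argument is also the approach of [6] for full stragglers. Here a worker can complete any amount of work and can choose that work according to its speed. The quantity $\rho(u)$ accounts for all speeds at once.

## V. Solutions

Put $\lambda\triangleq\ell+7\log\ell$, and let $K$ be the smallest power of two with $K\ge\ell^2$. In Sections V-A and V-B we assume $L\ge N$, which includes the regime $L\gg N$ of [1]. This assumption serves only to control rounding. Both solutions have $d_j\le K$, so each worker stores $O(\log^2N)$ subsets.

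### A. Closed-Form Solution

The first solution keeps the format of [1]: all workers use the same order, and redundancy increases from block to block. Block $d$ consists of the coordinates with $d_j=d$. Set $v_1\triangleq0$ and $v_d\triangleq v(\lambda/(d-1))$ for $2\le d\le K$. The block sizes are
$$
x_d\triangleq\frac LC\cdot\frac{v_d-v_{d-1}}{d+1}\quad(2\le d\le K),\qquad
C\triangleq\sum_{d=2}^{K-1}\frac{v_d}{(d+1)(d+2)}+\frac{v_K}{K+1}. \tag{8}
$$
They are nonnegative, and summation by parts shows that they add up to $L$. Round $x_d$ down for $d<K$, and put the remaining coordinates in block $K$. Let $\tau^{\rm(c)}$ be the resulting runtime.

Formula (8) is the equalization rule of [1, Theorem 2], with speeds chosen for group decoding. Recall that $V$ is *slowly varying* if $V(cs)/V(s)\to1$ as $s\to\infty$ for every $c>0$.

**Theorem 2 (Runtime of the Closed-Form Solution).** We have $\mathbb E[\tau^{\rm(c)}]=O(\tau^\circ)$. If $V$ is slowly varying, then $\mathbb E[\tau^{\rm(c)}]\le(1+o(1))\tau^\circ$.

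*Proof.* Measure work in units of $Mb/N$ cycles. Before rounding, a worker completes block $d$ after work at most
$$
\sum_{i=2}^d(i+1)x_i=\frac{Lv_d}C.
$$
Rounding does not increase this bound for $d<K$. For $d=K$ it adds at most $K(K+1)$, whereas $Lv_K/C\ge L\ge N$. Hence
$$
\tau^{\rm(c)}\le\Big(1+\frac{K(K+1)}N\Big)\frac WC\max_{2\le d\le K}v_dZ_d.
$$
Lemma 1 with $s=\lambda/(d-1)$ gives
$$
\mathbb E\Big[\max_dv_dZ_d\Big]\le1+\sum_{d=2}^Kv_d\,\mathbb E\big[(Z_d-1/v_d)^+\big]\le1+\frac{KNe^{-\lambda}\,\mathbb E[T]}{t_0}=1+o(1).
$$
Thus $\mathbb E[\tau^{\rm(c)}]\le(1+o(1))W/C$.

It remains to bound $C$. Fix $k\ge3$, and let $c_k\triangleq\frac{(k-1)(k-2)}{(k+1)(k+2)}$, which increases to $1$ with $k$. For $d\ge k$, the interval $[\lambda/(d-1),\lambda/(d-2)]$ has length $\lambda/((d-1)(d-2))$, and $v\le v_d$ on it. Therefore
$$
\frac{v_d}{(d+1)(d+2)}\ge\frac{c_k}\lambda\Big(V\Big(\frac\lambda{d-2}\Big)-V\Big(\frac\lambda{d-1}\Big)\Big).
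$$
Sum over $k\le d\le K$. Since $V(\lambda/(K-1))\to0$ and $\ell\le\lambda=(1+o(1))\ell$, we obtain
$$
C\ge(c_k-o(1))\frac{V(\ell/(k-2))}{\ell}.
$$
Taking $k=3$ proves the first assertion. If $V$ is slowly varying, then $\liminf C\ell/V(\ell)\ge c_k$ for every $k$, which proves the second. ∎

For the shifted-exponential distribution, $x_d$ is nearly proportional to $1/(d+1)$ when $d\ll\log N$. The coordinates are thus spread over $\Theta(\log\log N)$ dyadic ranges of redundancy.

### B. Staggered Solution

The second solution uses $d_j=K$ for all coordinates and lets the members of a group follow different orders. It gives a smaller error term and also covers light tails.

We treat each position in a worker's order as an *item*. Its size measures the negative logarithm of the probability that the worker fails to complete that position by a deadline. Such logarithmic weights are also used in scheduling under uncertainty [11]. They add over independent workers, so assigning positions to blocks is a bin covering problem.

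In the next lemma, part (a) is the greedy bound of [15]. Part (b) is a discrete form of the folding argument for decreasing densities in bin packing; see [12]–[14] for results of this type.

**Lemma 2 (Covering Bins).** Suppose that there are $n_r$ items of size $r$ for $r\in[K]$, where $K$ is a power of two. Let $U\triangleq\sum_rrn_r$. One can form $B$ disjoint bins, each with at most $K$ items and total size at least $K$, where

(a) $B\ge U/(2K)-1$ in all cases;

(b) $B\ge U/K-1$ if $n_1\ge n_2\ge\dots\ge n_{K-1}$.

*Proof.* For (a), fill bins one at a time, closing each as soon as its total reaches $K$. A closed bin has at most $K$ items and total less than $2K$. The unused items have total less than $K$.

For (b), we show by induction on $K$ that the items split into bins of total exactly $K$ and a remainder of total less than $K$. This is clear for $K=1$. For $K\ge2$, give each item of size $K$ its own bin. For $K/2<r<K$, pair each item of size $r$ with one of size $K-r$, which is possible because $n_{K-r}\ge n_r$.

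All remaining items have size at most $K/2$. For $r<K/2$, the number of size $r$ is $n_r-n_{K-r}$, which is nonincreasing in $r$. By induction, they split into bins of total $K/2$ and a remainder of total less than $K/2$. Merge these bins in pairs. What is left has total less than $K$. ∎

We now define the solution. Let $\eta\triangleq\lambda/K$ and $R\triangleq\lceil\ell^4\rceil$. Put $a_r\triangleq t_0v(r\eta)\le1$ for $r\in[K]$, and $a_{K+1}\triangleq0$. Create
$$
n_r\triangleq\lfloor R(a_r-a_{r+1})\rfloor
$$
items of size $r$. If $v$ is convex, then $n_1\ge\dots\ge n_{K-1}$, and we form bins by Lemma 2(b). Otherwise we use Lemma 2(a). Number the items of each bin $0,1,2,\dots$.

Divide the coordinates into $BK$ blocks of size at most $\lceil L/(BK)\rceil$, indexed by $(\beta,h)\in[B]\times\mathbb Z_K$. In every group of $\mathcal P_K$, label $K$ workers by $g\in\mathbb Z_K$. Worker $g$ goes through the items of all bins in nonincreasing order of size. For item $i$ of bin $\beta$, it computes block $(\beta,g+i)$. These blocks are distinct, because a bin has at most $K$ items. The worker then computes its remaining blocks in any order. An unlabeled worker uses any order throughout. Let $\tau^{\rm(s)}$ be the resulting runtime.

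**Theorem 3 (Runtime of the Staggered Solution).** Let $\kappa=1$ if $v$ is convex, and $\kappa=2$ otherwise. Then
$$
\mathbb E[\tau^{\rm(s)}]\le\Big(\kappa+O\Big(\frac{\log\ell}\ell\Big)\Big)\tau^\circ.
$$

*Proof.* First, we count the bins. Summation by parts gives $U\ge R\sum_ra_r-K^2$. Monotonicity of $v$ gives
$$
\sum_{r=1}^Ka_r\ge\frac{t_0}\eta\int_\eta^\lambda v(s)\,ds\ge\frac{t_0V(\lambda)}\eta-1.
$$
Hence $U/K\ge Rt_0V(\lambda)/\lambda-R/K-K$. The first term is $\Omega(\ell^3)$ and the other two are $O(\ell^2)$. By Lemma 2,
$$
B\ge(1-O(1/\ell))\frac{Rt_0V(\lambda)}{\kappa\lambda}.
$$
Also $B\le\sum_rn_r\le R$. One block costs a worker at most $W\Delta$ cycles, where
$$
\Delta\triangleq\frac{K+1}L\Big\lceil\frac L{BK}\Big\rceil\le\frac1B\Big(1+\frac1K\Big)\Big(1+\frac{RK}N\Big).
$$
It follows that
$$
t\triangleq\Delta Rt_0\le(\kappa+O(1/\ell))\frac\lambda{V(\lambda)}. \tag{9}
$$

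Next, we bound the probability of missing the deadline $Wt$. At most $Ra_r$ items have size $r$ or more. Worker $n$ therefore finishes the block associated with an item of size $r$ by time
$$
W\Delta Ra_rT_n=\frac{Wt\,T_n}{Q(r\eta)}.
$$
This exceeds $Wt$ with probability at most $e^{-r\eta}$.

Fix a group and a block $(\beta,h)$. Item $i$ of bin $\beta$ assigns this block to worker $h-i$. These workers are distinct, and the item sizes add up to at least $K$. By independence, all of them are late with probability at most $e^{-K\eta}=e^{-\lambda}$. A union bound over groups and blocks gives
$$
\Pr[\tau^{\rm(s)}>Wt]\le\frac NK\cdot BK\cdot e^{-\lambda}\le R\ell^{-7}=O(\ell^{-3}).
$$

Finally, every worker finishes all coordinates within $(K+1)W$ cycles, so $\tau^{\rm(s)}\le(K+1)WZ_K$ always holds. By Lemma 1 with $s=1$,
$$
\frac{\mathbb E[\tau^{\rm(s)}]}W\le t+(K+1)\Big(Q(1)\Pr[\tau^{\rm(s)}>Wt]+Ne^{-(K-1)}\,\mathbb E[T]\Big)=t+O(1/\ell).
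$$
The theorem follows from (2), (9) and $V(\lambda)\ge V(\ell)$. ∎

### C. Analysis of Solutions

We first determine $\tau_{\rm th}$ and the true order of the gaps in [1, Theorem 4]. Let $S_k\triangleq T_{(N+1-k)}$ and $m_k\triangleq\mathbb E[S_k]$. Describe a partition by its cumulative loads $y_k\triangleq\sum_{i<k}(i+1)x_i$, for $k\in[N]$. Put $w_k\triangleq1/(k(k+1))$ for $k<N$, and $w_N\triangleq1/N$. Then $\sum_{k\ge i}w_k=1/i$, so $\sum_kw_ky_k=\sum_ix_i=L$. Consequently,
$$
\mathbb E[\hat\tau(\mathbf x,\mathbf T)]=W\Phi(\mathbf y),\qquad\Phi(\mathbf y)\triangleq\frac{\mathbb E[\max_ky_kS_k]}{\sum_kw_ky_k}.
$$
The function $\Phi$ is invariant under scaling, and Problem 1 minimizes it over nonzero, nonnegative, nondecreasing vectors. Since $\mathbb E[\max_ky_kS_k]\ge y_im_i$ for every $i$,
$$
\tau_{\rm th}\ge\frac W\sigma,\qquad\sigma\triangleq\sum_k\frac{w_k}{m_k}. \tag{10}
$$
This is the Jensen bound used in [1]. Up to scale, the closed-form partitions $\mathbf x^{\rm(t)}$ and $\mathbf x^{\rm(f)}$ of [1, Theorems 2 and 3] are given by $y_k=1/m_k$ and $y_k=\mathbb E[1/S_k]$, respectively.

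**Theorem 4 (Exact Order of the Gaps under Threshold Decoding).** For the shifted-exponential distribution and any $L$, we have $\tau_{\rm th}=W(\log N+O(1))/\mu$, and
$$
\frac{\mathbb E[\hat\tau(\mathbf x,\mathbf T)]}{\tau_{\rm th}}=1+\Theta\Big(\frac1{\log N}\Big),\qquad\mathbf x\in\{\mathbf x^{\rm(t)},\mathbf x^{\rm(f)}\}.
$$

*Proof.* Rescale time so that $\mu=1$. By Rényi's representation [16], we may write, jointly in $k$,
$$
S_k=t_0+\sum_{i=k}^N\frac{\xi_i}i,
$$
with independent standard exponential variables $\xi_i$. Thus
$$
m_k=t_0+H_N-H_{k-1}\ge\max\{t_0,\ \ell-\log k\},\qquad\operatorname{Var}S_k\le\frac2k.
$$
The fourth central moment of $S_k$ equals $3(\operatorname{Var}S_k)^2+6\sum_{i=k}^Ni^{-4}$ and is uniformly bounded.

First, we estimate $\tau_{\rm th}$. For $k\le\sqrt N$ we have $m_k\ge\ell/2$ and $1/m_k\le1/\ell+2(\log k)/\ell^2$. The other indices have total weight at most $N^{-1/2}$. Hence $\sigma\le1/\ell+O(\ell^{-2})$. By (10),
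$$
\ell-O(1)\le\frac1\sigma\le\frac{\tau_{\rm th}}W\le\Phi(1,\dots,1)=m_1=\ell+O(1). \tag{11}
$$

Next, we bound the gaps from above. Both solutions have the form $y_k=(1+\delta_k)/m_k$. For $\mathbf x^{\rm(t)}$, $\delta_k=0$. For $\mathbf x^{\rm(f)}$,
$$
0\le\delta_k=\mathbb E\Big[\frac{(S_k-m_k)^2}{m_kS_k}\Big]\le\frac2{t_0km_k}=O(1/\ell), \tag{12}
$$
uniformly in $k$, since $km_k\ge\min\{\ell/2,\,t_0\sqrt N\}$.

As $k$ decreases, $S_k-m_k$ is a martingale. Doob's $L^2$ inequality gives $\mathbb E[\max_{k\ge i}|S_k-m_k|]\le2\sqrt{2/i}$. Splitting the indices at $\sqrt N$, we find
$$
\mathbb E\Big[\max_k\frac{S_k}{m_k}\Big]\le1+\frac{4\sqrt2}\ell+\frac{2\sqrt2}{t_0N^{1/4}}.
$$
Thus $\Phi(\mathbf y)\le(1+O(1/\ell))/\sigma$, and (10) bounds both ratios by $1+O(1/\ell)$.

Finally, we improve either solution by a perturbation. Considering separately $S_k\ge m_k/2$ and $S_k<m_k/2$ shows that
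$$
\frac1{S_k}\le\frac2{m_k}+\frac{4(S_k-m_k)^2}{t_0m_k^2}.
$$
Substituting this into (12) gives $\delta_1,\delta_2=O(\ell^{-2})$. Since $m_1=m_2+1$, it follows that $y_2/y_1=1+(1+o(1))/\ell$.

Multiply $y_1$ by $1+\epsilon$, where $\epsilon\triangleq1/(4\ell)$. For large $N$, the vector remains nondecreasing. Both $y_1$ and $\sum_kw_ky_k$ are $(1+o(1))/\ell$, and $w_1=1/2$. The denominator of $\Phi$ therefore grows by the factor $1+(\tfrac12+o(1))\epsilon$.

The numerator of $\Phi$ is at least $y_1m_1\ge1$. It grows by at most $\epsilon\,\mathbb E[y_1S_1\mathbf 1_{\mathcal E}]$, where
$$
\mathcal E\triangleq\{(1+\epsilon)y_1S_1>y_2S_2\}=\Big\{\xi_1>\Big(\frac34+o(1)\Big)\frac{S_2}\ell\Big\}.
$$
Both $S_2/\ell$ and $y_1S_1$ tend to $1$ in $L^2$, so $\mathbb E[y_1S_1\mathbf 1_{\mathcal E}]\to e^{-3/4}$. Therefore
$$
\frac{W\Phi(\mathbf y)}{\tau_{\rm th}}\ge1+\frac{1/2-e^{-3/4}-o(1)}{4\ell}.
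$$
Since $e^{-3/4}<1/2$, the proof is complete. ∎

We can now state the main result.

**Theorem 5 (Optimality Analysis).** Assume (1) and $L\ge N$, and let $\varepsilon_N\triangleq\log\log N/\log N$.

(a) For every distribution,
$$
(1-O(\varepsilon_N))\,\tau^\circ\le\tau^*\le\mathbb E[\tau^{\rm(s)}]\le(2+O(\varepsilon_N))\,\tau^\circ.
$$

(b) If $v$ is convex, then $\tau^*$ and $\mathbb E[\tau^{\rm(s)}]$ both equal $(1+O(\varepsilon_N))\tau^\circ$. This holds whenever $x\mapsto\Pr[T>x]$ is log-concave.

(c) If $V$ is slowly varying, then $\tau^*$ and $\mathbb E[\tau^{\rm(c)}]$ both equal $(1+o(1))\tau^\circ$. This holds whenever $\Pr[T>x]\ge e^{-cx}$ for some $c>0$ and all large $x$.

(d) For the shifted-exponential distribution,
$$
\tau^*=(1+O(\varepsilon_N))\,\frac{MbL}N\cdot\frac{\log N}{\mu\log\big(1+\frac{\log N}{\mu t_0}\big)},
$$
and
$$
\frac{\mathbb E[\tau^{\rm(c)}]}{\tau_{\rm th}}\sim\frac{\mathbb E[\tau^{\rm(s)}]}{\tau_{\rm th}}\sim\frac{\tau^*}{\tau_{\rm th}}\sim\frac1{\log\log N}.
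$$

*Proof.* The runtime estimates in (a)–(c) follow from Theorems 1–3. We check the two sufficient conditions.

If $-\log\Pr[T>x]$ is convex, its generalized inverse $Q$ is concave. Since $Q$ is positive, $v=1/Q$ is convex.

If $\Pr[T>x]\ge e^{-cx}$ for large $x$, then $v(s)\le c/s$ for large $s$. Hence $V(2s)-V(s)$ is bounded, and $V(2s)/V(s)\to1$ if $V$ is unbounded. The same limit holds if $V$ is bounded, since $V$ then has a positive finite limit. By monotonicity, $V$ is slowly varying.

The shifted-exponential distribution satisfies both conditions. Part (d) follows from (3) and Theorem 4. ∎

Part (d) uses the same distribution and denominator as [1, Theorem 4]. Neither diverse redundancy nor group decoding gives its gain alone. The vector $(1,\dots,1)$ in (11) is the uncoded scheme, so threshold decoding does not improve the leading term of the uncoded runtime. Group decoding with a common order and one group size $d$ dividing $N$, as in [7], has expected runtime $W(dt_0+H_{N/d}/\mu)$. This is again at least $W(\log N-O(1))/\mu$, uniformly in $d$.

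## VI. Examples

The table evaluates (2) for standard straggler distributions. Each entry is the asymptotic optimum over all open-loop schemes, including its constant.

| Distribution | $Q(s)$ | Leading term of $\tau^*/W$ | Part of Theorem 5 |
|---|---|---|---|
| Shifted exponential | $t_0+s/\mu$ | $\dfrac{\log N}{\mu\log\log N}$ | (b), (c) |
| Shifted Weibull, $\alpha>1$ | $t_0+s^{1/\alpha}$ | $(1-1/\alpha)(\log N)^{1/\alpha}$ | (b) |
| Shifted Weibull, $0<\alpha<1$ | $t_0+s^{1/\alpha}$ | $t_0^{1-\alpha}\dfrac{\sin\pi\alpha}{\pi\alpha}\log N$ | (c) |
| Pareto, $\alpha>1$ | $t_0e^{s/\alpha}$ | $(t_0/\alpha)\log N$ | (b), (c) |

Since $V(\ell)\ge V(1)$, both solutions have expected runtime $O(W\log N)$ for every distribution satisfying (1). Threshold decoding can be much slower. In the Pareto case, $Q$ is convex, so Jensen's inequality gives $m_k\ge Q(H_N-H_{k-1})\ge t_0(N/k)^{1/\alpha}$. The sums $\sum_kw_kk^{1/\alpha}$ are bounded, and (10) yields $\tau_{\rm th}=\Omega(WN^{1/\alpha})$. Both solutions are then faster than the optimum of [1] by a factor $\Omega(N^{1/\alpha}/\log N)$.

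These comparisons are asymptotic. We have not tuned $\lambda$, $K$ or $R$, and we make no claim about small $N$.

## VII. Conclusion

Under a shifted-exponential distribution, the closed-form partitions of [1] have multiplicative gaps $1+\Theta(1/\log N)$. Group decoding with a new closed-form partition lowers the same ratio to $(1+o(1))/\log\log N$, which is asymptotically optimal among open-loop schemes. Formula (2) gives the asymptotic minimum runtime whenever $v$ is convex or $V$ is slowly varying. For the remaining distributions satisfying (1), it gives the minimum within a factor $2+o(1)$, and the exact constant remains open.
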